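# A Polyhedral Cobham Theorem for Integers Expanded in Two Bases

Claude

*Autonomous unpublished manuscript*

**Abstract** Given fixed integers $p,q\ge2$ and an $n$-digit bound $N$, this paper studies the convex hull of the vectors that list both the base-$p$ and the base-$q$ digits of an integer between $0$ and $N$. For a single base, $O(n)$ inequalities are known to suffice. We show that, for two bases, a polynomial-size extended formulation exists if and only if $p$ and $q$ are powers of a common integer. In that case $O(n)$ inequalities again suffice. Otherwise, for large $N$, every linear or semidefinite formulation has size at least $2^{n^{c/\log\log n}}$, even if a small error proportional to $n$ is allowed. The argument extends to knapsack polytopes whose weights $\alpha p^i$ and $q^j$ merge two super-decreasing sequences, with capacity $\alpha(p^n-1)$. For algebraic $\alpha>0$, these have polynomial-size formulations exactly when $\alpha$ is rational and $p,q$ are powers of a common integer. For almost every $\alpha>0$, they require exponential size. The lower bounds combine a rank inequality of Pelleriti and Pokutta with a new, elementary construction of bounded independence between the two expansions.

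**Keywords** convex hull, extended formulation, base expansion, knapsack problem

## 1 Introduction

Given integers $p,q\ge2$ and $N\ge1$, this paper determines when the two digit expansions of an integer $0\le y\le N$ have a joint convex hull description of polynomial size. Let $n$ and $n'$ be the numbers of digits of $N$ in bases $p$ and $q$. Write $[\mathbf x]_p=\sum_{i=0}^{n-1}p^ix_i$ and $[\mathbf z]_q=\sum_{j=0}^{n'-1}q^jz_j$. The set of interest is

$$S\equiv\left\{(\mathbf x,\mathbf z)\in\{0,\dots,p-1\}^n\times\{0,\dots,q-1\}^{n'}:[\mathbf x]_p=[\mathbf z]_q\le N\right\}.\tag{1}$$

We adopt three conventions. First, $p$ and $q$ are fixed while $N$ grows. They are *dependent* if they are powers of a common integer, and *independent* otherwise. Second, a *linear formulation* of size $r$ for a convex set expresses it as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite formulation* of size $r$ uses instead one linear matrix inequality of order $r$. Linear formulations are the diagonal special case, so semidefinite lower bounds apply to both. Third, $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

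Each base alone is well understood. The restriction $[\mathbf x]_p\le N$ is a lexicographic ordering, and Adams, Belotti, and Shen [1] and Gupte [8] describe its convex hull by $O(n)$ inequalities. Their results extend binary results such as [9, 11] and apply to all knapsack sets with super-decreasing weights. Joining two such descriptions by the equation in (1) gives a valid integer formulation of $S$, but not its convex hull.

*Example 1* Let $p=2$, $q=3$, and $N=3$. All four points of $S$ satisfy $z_1\le x_0$. The point $(x_0,x_1,z_0,z_1)=(0,\frac12,0,\frac13)$ lies in both single-base hulls and satisfies $x_0+2x_1=z_0+3z_1$, yet violates this inequality.

We show that this defect can be repaired at polynomial cost only for dependent bases. For these, $\operatorname{conv}(S)$ has a linear formulation of size $O(n)$. For independent bases and large $N$, every linear or semidefinite formulation has size at least

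$$2^{\,n^{c/\log\log n}},\tag{2}$$

which exceeds every quasi-polynomial in $n$ (Theorem 3). Thus the binary and ternary digits of one integer variable have no compact ideal formulation. The dividing line is the one in Cobham's theorem on finite automata [6], although the proofs are unrelated. Theorem 4 gives the corresponding classification for a family of knapsack polytopes whose weights merge two geometric sequences.

Knapsack polytopes without small formulations were constructed by Pokutta and Van Vyve [13] and Avis and Tiwary [3]. Pelleriti and Pokutta [12] recently obtained linear and semidefinite lower bounds that are exponential in the number of items. These constructions write a hard graph or formula into the digits of specially chosen weights. The set (1) offers no such freedom, as its weights are just the powers of $p$ and $q$. We know of no earlier superpolynomial bound for it.

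Our proof uses the main rank inequality of [12], restated as Theorem 2. That inequality requires a distribution with bounded independence. The natural way to obtain one here would be to show that every short signed sum of negative powers of $q$ has many nonzero digits in base $p$. Statements of this kind are notoriously difficult. Stewart's bound [14] on digits in two bases is less than logarithmic in $n$, and Moore and Schulman [10] conjecture strong forms in order to construct codes. Our contribution is to avoid the difficulty. We show that deleting a small fraction of the digit positions destroys all short relations between the two bases, and that the remaining positions still support the lower bound.

## 2 Characterization of Digit Relations

So that one argument covers both (1) and the knapsack sets, fix a real $\alpha>0$, and let $n'$ be the least positive integer with $q^{n'}>\alpha N$. Over the digit ranges of (1), define

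$$K\equiv\{(\mathbf x,\mathbf z):[\mathbf x]_p\le N,\ [\mathbf z]_q\le\alpha[\mathbf x]_p\},\qquad T\equiv\{(\mathbf x,\mathbf z)\in K:[\mathbf z]_q=\lfloor\alpha[\mathbf x]_p\rfloor\}.\tag{3}$$

When $\alpha=1$, we have $T=S$.

Fix $P=p^L$ with $L\ge3$ and $P\ge4q^2$. Write $(p-1)\alpha=\alpha'q^{j_0}$ with $j_0\in\mathbb Z$ and $\alpha'\in(1/q,1]$. For $k\ge1$, set

$$j(k)=j_0+\lceil k\log_qP\rceil,\qquad\theta_k=(p-1)\alpha q^{-j(k)},\qquad\vartheta_k=P^k\theta_k.\tag{4}$$

Then $q^{-2}<\vartheta_k\le1$, the ratio of any two $\vartheta_k$ is less than $q$, and $\theta_{k+1}\le\theta_k/4$.

Given $m\ge1$, write $[m]=\{1,\dots,m\}$. The *value* of a pair $\mathbf w=(\mathbf h,\mathbf g)\in\mathbb Z^m\times\mathbb Z^m$ is

$$\operatorname{val}(\mathbf w)=\sum_{k=1}^m\left(h_k\theta_k-g_kP^{-k}\right).$$

Its *support* is the set of $k$ with $(h_k,g_k)\ne(0,0)$, and its *weight* is the size of its support. Call $\mathbf w$ a *string* if $h_k\in\{-1,0,1\}$ and $g_k\in\{-1,0,\dots,P-2\}$ for all $k$. A *relation* is a nonzero string whose restrictions to initial intervals satisfy

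$$\left|\operatorname{val}(\mathbf w|_{[k]})\right|\le2P^{-k}\quad\text{for all }k\in[m].\tag{5}$$

Relations arise by expanding in base $P$ a signed sum of the $\theta_k$. Below, $\|t\|$ is the distance from $t$ to the nearest integer.

**Lemma 1** *Given a nonzero $\mathbf h\in\{-1,0,1\}^m$, let $\xi=\sum_kh_k\theta_k$. There is a $\mathbf g$ such that $(\mathbf h,\mathbf g)$ is a relation and $\|P^{k-1}\xi\|\ge P^{-2}$ whenever $g_k\ne0$.*

*Proof* Let $J=[-\frac1{P-1},1-\frac1{P-1})$, so that $\xi_0=\xi$ lies in $J$. Define integers $g_k$ and numbers $\xi_k\in J$ recursively by $P\xi_{k-1}=g_k+\xi_k$. Then $-1\le g_k\le P-2$, and $\xi_k-P^k\xi$ is an integer. Also,

$$\operatorname{val}((\mathbf h,\mathbf g)|_{[k]})=\xi_kP^{-k}-\sum_{i>k}h_i\theta_i,$$

which gives (5). If $\|\xi_{k-1}\|<P^{-2}$, then $\xi_{k-1}\in J$ forces $|\xi_{k-1}|<P^{-2}$. Hence $P\xi_{k-1}\in J$ and $g_k=0$. $\square$

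*Example 2* Let $p=q=2$ and $\alpha=1$, so that $\theta_k=P^{-k}$. For each $k$, the string whose only nonzero entry is $(h_k,g_k)=(1,1)$ is a relation of weight one. No proper subset of $[m]$ meets all these relations.

To exclude such behavior, we use the following hypothesis.

**(H)** Either $p,q$ are independent, or they are dependent and there is a $\mu>0$ such that $|\alpha U-V|\ge c|U|^{-\mu}$ for all integers $U\ne0$ and $V$.

By Liouville's inequality, the condition on $\alpha$ holds for every algebraic irrational. Given an integer $r$, call an interval of integers $(b-\ell,b]$ *good* if

$$|\vartheta_bU-V|>P^{-r\ell}\quad\text{for all integers }(U,V)\ne(0,0)\text{ with }|U|,|V|\le P^\ell.\tag{6}$$

The next lemma, a gap principle of classical type, is the only arithmetic that we need.

**Lemma 2** *Under (H), there are positive integers $t$ and $r$ with the following property. For all sufficiently large $\ell$ and all $b\ge\ell$, at least one of the two intervals of length $\ell$ ending at $b$ and at $b'=b+t\ell$ is good.*

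*Proof* If $p,q$ are dependent, then $\vartheta_b$ ranges over finitely many nonzero rational multiples of $\alpha$. With $r>\mu+1$, every sufficiently long interval is good.

Let $p,q$ be independent and put $r=t+2$, with $t$ chosen below. Suppose that (6) fails at $b$ for $(U,V)$ and at $b'$ for $(U',V')$. Since $P^{-r\ell}<q^{-2}$, all four integers are nonzero. The ratio $A=\vartheta_{b'}/\vartheta_b$ equals $P^{t\ell}/q^s$ for an integer $s$ with $|s-t\ell\log_qP|<1$. The identity

$$\vartheta_b(AU'V-UV')=V(\vartheta_{b'}U'-V')-V'(\vartheta_bU-V)$$

shows that the integer $q^s(AU'V-UV')$ has absolute value at most $2q^3P^{(t+1-r)\ell}<1$. Therefore $A=UV'/(U'V)$, and every prime occurs in $A$ with an exponent of absolute value at most $2\ell\log_2P$.

By independence, some prime has exponents $a_P$ in $P$ and $a_q$ in $q$ with $a_P\ne a_q\log_qP$. Its exponent in $A$ is $t\ell(a_P-a_q\log_qP)+O(1)$. For a sufficiently large constant $t$, this is a contradiction. $\square$

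Observe that two distinct strings $\mathbf u,\mathbf u'$ supported in a good interval $(b-\ell,b]$ satisfy

$$|\operatorname{val}(\mathbf u)-\operatorname{val}(\mathbf u')|>P^{-b-r\ell}.\tag{7}$$

To see this, write $\mathbf u-\mathbf u'=(\mathbf h,\mathbf g)$, where $|h_k|\le2$ and $|g_k|\le P-1$. Then $P^b\operatorname{val}(\mathbf h,\mathbf g)=\vartheta_bU-V$ for the integers $U=\sum_kh_k\theta_k/\theta_b$ and $V=\sum_kg_kP^{b-k}$, both at most $P^\ell$ in absolute value. We have $U\ne0$ if $\mathbf h\ne\mathbf 0$, because $\theta_{k+1}\le\theta_k/4$, and we have $V\ne0$ if $\mathbf g\ne\mathbf 0$. So (6) applies.

Inequality (7) says that the beginning of a relation can be recovered from its continuation. If the continuation is much sparser than the beginning, there are few possible beginnings, and a random set of positions meets all of them. Applying this idea at every scale forces the weight to grow geometrically.

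**Theorem 1** *Assume (H), and let $0<\gamma\le\frac12$. There is a $c>0$ such that, for all sufficiently large $m$, some $Z\subseteq[m]$ with $|Z|\le\gamma m$ meets the support of every relation of weight less than $m^{c/\log\log m}$.*

*Proof* Let $M=t+r+2$. A *scale* is a power $\ell$ of $M$ with $m^{1/3}\le\ell\le m^{2/3}$. The number $s$ of scales is $\Theta(\log m)$. Let $m_0=m-o(m)$ be the largest integer not exceeding $m$ that is divisible by $M\ell$ for every scale $\ell$. A *block* of length $\ell$ is an interval $(b-\ell,b]\subseteq[m_0]$ with $\ell\mid b$.

For each scale $\ell$, every block of length $M\ell$ consists of $M$ blocks of length $\ell$. By Lemma 2, the first or the $(t+1)$st of these is good. *Select* one such good block $I$, and let $I^+$ be the $(r+1)\ell$ positions that follow it. These lie in the same block of length $M\ell$. Set

$$\eta=\frac\gamma4,\qquad\delta=\frac\eta s,\qquad\varepsilon=\frac{\eta}{4P\log\log m}.$$

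Call a relation *slow at* a selected block $I$ if its first nonzero position lies in $I$, and its weight in $I^+$ is at most $\varepsilon$ times its weight in $I$. A *packing at* $I$ is a family of relations that are slow at $I$ and have pairwise disjoint supports within $I$. Its *size* is the sum of their weights in $I$.

We first show that a random set meets all large packings. Consider a packing at $I=(b-\ell,b]$ of size $W\ge\delta\ell$. Let $\mathbf u$ and $\mathbf f$ be the sums of the restrictions of its members to $I$ and to $I^+$. By disjointness, $\mathbf u$ is a string of weight $W$. The vector $\mathbf f$ has $2(r+1)\ell$ integer coordinates and $\ell_1$-norm at most $P\varepsilon W$. The packing has at most $\ell$ members, so (5) gives

$$|\operatorname{val}(\mathbf u)+\operatorname{val}(\mathbf f)|\le2\ell P^{-b-(r+1)\ell}\le\tfrac12P^{-b-r\ell}.$$

By (7), $\mathbf f$ determines $\mathbf u$. The number of vectors in $\mathbb Z^a$ of $\ell_1$-norm at most $B\ge1$ is at most $(e(2a+B)/B)^B$. Hence, for given $I$ and $W$, the number of strings $\mathbf u$ that arise in this way is at most

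$$\exp\left(P\varepsilon W\log\frac C{\varepsilon\delta}\right)\le\exp(2P\varepsilon W\log\log m)=e^{\eta W/2}.$$

Form $Z_0$ by including each position of $[m]$ independently with probability $\eta$. It misses the support of a given $\mathbf u$ with probability at most $e^{-\eta W}$. Summing over $I$, $W$, and $\mathbf u$, the probability that it misses any of them is at most $sm^2\exp(-\eta\delta m^{1/3}/2)=o(1)$. We may therefore fix $Z_0$ with $|Z_0|\le2\eta m$ such that, at every selected block of length $\ell$, every packing whose members avoid $Z_0$ has size less than $\delta\ell$.

Now enlarge $Z_0$ to $Z$ in two steps. First, at each selected block $I$, choose a maximal packing whose members avoid $Z_0$, and add their supports within $I$. This adds at most $\delta m$ positions per scale, and at most $\eta m$ in total. By maximality, no relation that avoids $Z$ is slow at any selected block.

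Second, add all positions beyond $m_0$, and all positions that lie in fewer than $s/(2M)$ selected blocks. For a uniformly random position of $[m_0]$, the number of selected blocks containing it is binomial with parameters $s$ and $1/M$. By Chebyshev's inequality, this step adds $o(m)$ positions. Thus $|Z|\le4\eta m=\gamma m$.

Finally, let a relation avoid $Z$, and let $a$ be its first nonzero position. Let $W_\ell\ge1$ be its weight in the block of length $\ell$ containing $a$. We always have $W_{M\ell}\ge W_\ell$. If that block is selected, then the relation is not slow there, so $W_{M\ell}>(1+\varepsilon)W_\ell$. Since $a\notin Z$, the total weight is at least $(1+\varepsilon)^{s/(2M)}\ge m^{c/\log\log m}$. $\square$

We record the property that the next section requires. A pair of disjoint sets $Z,O\subseteq[m]$ with $|O|\ge m/3$ has *distance* $\Delta$ if weight at least $\Delta$ is attained by every relation $(\mathbf h,\mathbf g)$ in which $\mathbf h$ is nonzero and supported in $O$, and $\mathbf g$ vanishes on $Z$. Under (H), Theorem 1 with $O=[m]\setminus Z$ gives distance $m^{c/\log\log m}$.

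## 3 Size of Convex Hull Representations

We begin with two known results. The *psd rank* of a nonnegative matrix $(M_{ab})$ is the least order of positive semidefinite matrices $A_a,B_b$ with $M_{ab}=\operatorname{tr}(A_aB_b)$. Suppose that a bounded convex set has a semidefinite formulation of size $r$. The factorization theorem [4, 7, 15] states that any finite matrix obtained by evaluating affine functions that are nonnegative on the set, at points of the set, has psd rank at most $r+1$.

A random vector of signs is *$k$-wise uniform* if every $k$ or fewer of its coordinates are uniformly distributed. The noise operator $\mathcal N_\rho$ multiplies each monomial of degree $i$ in a multilinear polynomial by $\rho^i$.

**Theorem 2** (Pelleriti and Pokutta [12, Main Theorem 1]) *There are absolute constants $c_1,c_2>0$ for which the following holds. Let $a$ and $b$ be uniformly distributed on finite sets, and let $\phi(a),\psi(b)\in\{-1,1\}^\nu$ both be $2D$-wise uniform, where $D\ge1$ and the maps $\phi,\psi$ need not be injective. Let $M_{ab}=f_b(\phi(a))\in[0,1]$, where each $f_b$ is a polynomial on $\{-1,1\}^\nu$ of degree at most $D$. If $\mathbb E_b(\mathcal N_{\rho^2}f_b)(\psi(b))\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then*

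$$\delta\exp\left(c_1D(1-\rho)^{3/2}\right)\le c_2(\operatorname{rank}_{\rm psd}M)^2.$$

Our distributions will be only nearly uniform. The following correction is in the spirit of [2]. For a set $A$ of coordinates, write $s_A=\prod_{i\in A}s_i$.

**Lemma 3** *Let $\mathbf s\in\{-1,1\}^\nu$ be a random vector on a finite probability space, and let $R$ be the number of subsets of $[\nu]$ of size at most $2D$. Suppose that $|\mathbb Es_A|\le\beta$ for $1\le|A|\le4D$, where $0<R\beta\le\frac14$. Then some rational probability distribution on the same space, within total variation distance $2R\beta$ of the given one, makes $\mathbf s$ $2D$-wise uniform.*

*Proof* Let $\Gamma=(\mathbb Es_As_B)$ be indexed by the sets of size at most $2D$. Let $y_\emptyset=0$, and $y_A=\mathbb Es_A$ otherwise. Each row of $\Gamma-I$ has absolute sum at most $\frac14$, so $\Gamma\boldsymbol\lambda=-\mathbf y$ has a solution with $|\lambda_A|\le2\beta$ for all $A$. The function $f=\sum_A\lambda_As_A$ has mean zero and $|f|\le2R\beta$. Reweighting by $1+f$ makes $\mathbf s$ $2D$-wise uniform, and moves the distribution by at most $R\beta$. The distributions with this property form a rational polytope, in which rational points are dense. $\square$

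We next construct valid inequalities. Let $0<\gamma\le\frac12$ be a constant to be fixed later. Given $N$, let $m$ be the largest integer with

$$2P^{m+\lceil\gamma m\rceil}\le N,\tag{8}$$

so that $m=\Theta(n)$ and $N<2P^{m+\gamma m+3}$.

For $\mathbf u\in\{-1,1\}^m$, let $\hat{\mathbf x}(\mathbf u)$ be the vector of the $Lm$ base-$p$ digits of

$$\sum_{k=1}^m(p-1)\left(p+\frac{1+u_k}2\right)P^{k-1}.\tag{9}$$

From lowest to highest, its $k$th group of $L$ digits is $((p-1)\frac{1+u_k}2,\ p-1,\ 0,\dots,0)$. All these digits equal $0$ or $p-1$. Consequently,

$$d_{\mathbf u}(\mathbf x)=\sum_{i<Lm}|x_i-\hat x_i(\mathbf u)|$$

agrees on the box $[0,p-1]^n$ with a function that is affine in $\mathbf x$ and affine in $\mathbf u$. We identify it with that function. Also define

$$e_k(\mathbf z)=2\sum_{0\le i<j(k)}q^{i-j(k)}z_i-1,$$

with $z_i=0$ for $i\ge n'$. On digit vectors, $e_k$ takes values in $[-1,1]$.

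Let $\kappa=1/(12q^4P^2)$. Given $O\subseteq[m]$, a constant $\Lambda\ge2$, and $\mathbf v=(\mathbf u,\mathbf w)\in\{-1,1\}^m\times\{-1,1\}^O$, set

$$F_{\mathbf v}=\Lambda d_{\mathbf u}(\mathbf x)-\sum_{k\in O}w_ke_k(\mathbf z)+2\kappa m,\qquad H_{\mathbf v}=F_{\mathbf v}+\alpha[\mathbf x]_p-[\mathbf z]_q.\tag{10}$$

Every coefficient of a variable $x_i$ or $z_i$ in $F_{\mathbf v}$ has absolute value at most $\Lambda$.

**Lemma 4** *There are constants $\Lambda$ and $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and $N$ is large, then for every $O$, all but a fraction $e^{-\kappa^2m/4}$ of the vectors $\mathbf v$ satisfy $H_{\mathbf v}\ge\kappa m$ on $K$.*

*Proof* Fix $\mathbf u$. Since $|\sum_kw_ke_k|\le m$, the inequality holds at every point of $K$ with $d_{\mathbf u}(\mathbf x)\ge m/\Lambda$ or $\alpha[\mathbf x]_p-[\mathbf z]_q>m$. The number of remaining points is at most

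$$(eL\Lambda p)^{m/\Lambda}\cdot3P^{\gamma m+3}\cdot(m+1).$$

The three factors count the lowest $Lm$ digits of $\mathbf x$, its other digits, and the choices of $\mathbf z$. For large $\Lambda$ and small $\gamma_0$, the product is at most $e^{\kappa^2m/4}$.

At each remaining point, failure requires $\sum_kw_ke_k(\mathbf z)>\kappa m$. For uniformly random $\mathbf w$, Hoeffding's inequality bounds the probability of this event by $e^{-\kappa^2m/2}$. A union bound completes the proof. $\square$

The next lemma produces a point of $T$ together with a nearly uniform sign vector whose inequality that point violates on average. The product formula in its proof is of the kind used by Cassels [5] for normal numbers.

**Lemma 5** *Let $N$ be large, and let $(Z,O)$ have distance $\Delta\le m$. On some finite probability space, there are a random point $(\mathbf x,\mathbf z)\in T$ and a random vector $\mathbf s=(\boldsymbol\sigma,\boldsymbol\tau)\in\{-1,1\}^m\times\{-1,1\}^O$ such that:*

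*(a) $|\mathbb Es_A|\le Ce^{-c\Delta}$ whenever $1\le|A|\le\Delta/2$;*

*(b) $\mathbb E\,d_{\boldsymbol\sigma}(\mathbf x)\le C_0(1+|Z|)$, where $C_0$ depends only on $p$ and $P$;*

*(c) $\mathbb E\sum_{k\in O}\tau_ke_k(\mathbf z)\ge4\kappa m-o(m)$.*

*Proof* Let $G$ be the integer random variable with the Fejér distribution

$$\Pr(G=g)=P^{-2}\left(\frac{\sin(\pi g/P^2)}{\pi g/P^2}\right)^2,$$

where the ratio equals $1$ at $g=0$. These probabilities are the Fourier coefficients of a triangular function, so that

$$\mathbb Ee^{2\pi iGt}=\max\{0,1-P^2\|t\|\},\qquad\Pr(|G|>a)\le C/a\quad(a>0).\tag{11}$$

Take $\boldsymbol\sigma$ uniform, take independent copies $G_k$ of $G$ for $k\in Z$, and set

$$y=P^{m+\lceil\gamma m\rceil}+[\hat{\mathbf x}(\boldsymbol\sigma)]_p+(p-1)\sum_{k\in Z}G_kP^{k-1}.\tag{12}$$

Let $t_k$ be the fractional part of $\alpha y/q^{j(k)}$. Given $\boldsymbol\sigma$ and the $G_k$, choose the signs $\tau_k$ independently, with means $-\sin(2\pi t_k)$.

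Let $\mathcal E$ be the event that $|G_k|\le P^{\gamma m}/2$ for all $k\in Z$. By (11), it fails with probability at most $e^{-cm}$. On $\mathcal E$ we have $0\le y\le N$ by (8), and we let $(\mathbf x,\mathbf z)\in T$ list the digits of $y$ and $\lfloor\alpha y\rfloor$. The required space is obtained by conditioning on $\mathcal E$. We make each estimate before conditioning. Conditioning then changes (a) by $O(e^{-cm})$, (b) by a factor of at most $2$, and (c) by $o(m)$.

(a) Consider $\mathbb E\sigma_A\tau_B$ with $1\le|A|+|B|\le\Delta/2$. It is zero if $B$ is empty. Otherwise, expand the sines into exponentials. The absolute value is at most the maximum of

$$\left|\mathbb E\,\sigma_A\,e^{2\pi iy\xi/(p-1)}\right|,\qquad\xi=\sum_kh_k\theta_k,$$

over the $\mathbf h\in\{-1,0,1\}^m$ with support $B$. By (9), (11), and (12), this quantity equals

$$\prod_{k\in A}|\sin(\pi P^{k-1}\xi)|\ \prod_{k\in[m]\setminus A}|\cos(\pi P^{k-1}\xi)|\ \prod_{k\in Z}\max\{0,1-P^2\|P^{k-1}\xi\|\}.\tag{13}$$

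Let $(\mathbf h,\mathbf g)$ be the relation of Lemma 1. If $g_k\ne0$ for some $k\in Z$, then the last product vanishes. If not, the relation has weight at least $\Delta$, so at least $\Delta/2$ indices $k\notin A$ have $g_k\ne0$. Each contributes a factor of at most $\cos(\pi/P^2)$ to the middle product.

(b) Call $k\in\{2,\dots,m\}$ *safe* if $\left|(p-1)\sum_{i\in Z,\,i\le k}G_iP^{i-1}\right|\le P^{k-2}$. Every base-$P$ digit in (9) lies in $[1,P-2]$. The terms of (9) with index below $k$ therefore sum to a number in $[P^{k-2},P^{k-1}-P^{k-2})$. If $k$ is safe, adding the terms of (12) with $i\le k$ keeps this number in $[0,P^{k-1})$. The terms with $i>k$ are multiples of $P^k$. Hence the $k$th groups of $L$ digits of $y$ and $\hat{\mathbf x}(\boldsymbol\sigma)$ coincide.

If $k$ is not safe, then some $i\in Z$ with $i\le k$ has $|G_i|>(P/2)^{k-i}/(2pP)$. By (11), the probabilities of these events sum over $k$ to at most a constant for each $i$. The expected number of groups that differ is thus at most $1+C|Z|$, and each contributes at most $L(p-1)$ to $d_{\boldsymbol\sigma}$.

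(c) On $\mathcal E$, we have $|e_k(\mathbf z)-(2t_k-1)|\le2\min\{1,q^{-j(k)}\}$, and these errors sum to $O(1)$. Moreover,

$$\mathbb E\,\tau_k(2t_k-1)=\mathbb E\,|\sin(2\pi t_k)|\,|2t_k-1|.$$

Changing $\sigma_k$ alone shifts $t_k$, modulo $1$, by $\vartheta_k/P\in(1/(q^2P),1/P]$. So, with probability at least $\frac12$, the distance from $t_k$ to $\frac12\mathbb Z$ is at least $\iota=1/(2q^2P)$. In that case, the product on the right is at least $8\iota^2$. Each expectation is therefore at least $4\iota^2=12\kappa$, and $|O|\ge m/3$ gives (c). $\square$

Combining these lemmas converts distance into formulation size.

**Lemma 6** *There are constants $\gamma,\varepsilon,c>0$ with the following property. Let $N$ be large, let $m$ be given by (8), and let $(Z,O)$ have distance $\Delta$, where $|Z|\le\gamma m$ and $\log^2m\le\Delta\le m$. Let $Q\supseteq T$ be a convex set. Suppose either that $Q\subseteq\operatorname{conv}(K)$, or that $\alpha=1$ and every point of $Q$ is within $\ell_1$-distance $\varepsilon n$ of $\operatorname{conv}(S)$. Then every semidefinite formulation of $Q$ has size at least*

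$$\exp\left(\frac{c\Delta}{\log(em/\Delta)}\right).$$

*Proof* Take $\Lambda$ from Lemma 4, and fix $\gamma\le\min\{\gamma_0,\frac12\}$ with $\Lambda C_0\gamma\le\kappa/2$. Let $\mathcal V$ be the set of vectors $\mathbf v$ with $H_{\mathbf v}\ge\kappa m$ on $K$.

If $Q\subseteq\operatorname{conv}(K)$, each $H_{\mathbf v}$ with $\mathbf v\in\mathcal V$ is nonnegative on $Q$. In the second case, $F_{\mathbf v}=H_{\mathbf v}\ge\kappa m$ on $S=T$, so $F_{\mathbf v}\ge\kappa m-\Lambda\varepsilon n\ge0$ on $Q$ for small $\varepsilon$. In both cases, a formulation of size $r$ gives psd rank at most $r+1$ for the matrix

$$\left(H_{\mathbf v}(\mathbf x,\mathbf z)\right)_{\mathbf v\in\mathcal V,\ (\mathbf x,\mathbf z)\in T}.\tag{14}$$

The same bound holds after rows and columns are repeated or deleted.

On $T$, we have $0\le\alpha[\mathbf x]_p-[\mathbf z]_q<1$. Thus, for each point of $T$, the map $\mathbf v\mapsto H_{\mathbf v}$ is a polynomial of degree at most one. Both it and its linear part are bounded in absolute value by $C_1m$, for a constant $C_1$. Lemma 5 gives

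$$\mathbb E\,H_{\mathbf s}(\mathbf x,\mathbf z)\le\tfrac12\kappa m-4\kappa m+2\kappa m+o(m)=-\tfrac32\kappa m+o(m).\tag{15}$$

Let $D=\lfloor c'\Delta/\log(em/\Delta)\rfloor$ for a small constant $c'>0$. Then $D\to\infty$ and $4D\le\Delta/2$. Since $\mathbf v$ has at most $2m$ coordinates, the number $R$ in Lemma 3 satisfies

$$\log R\le2D\log(em/D)\le Cc'\log(1/c')\,\Delta.$$

By Lemma 4, the uniform distribution on $\mathcal V$ has all nontrivial sign products of mean $O(e^{-\kappa^2m/4})$. By Lemma 5(a), those of $\mathbf s$ of order at most $4D$ have mean $O(e^{-c\Delta})$. For small $c'$, Lemma 3 therefore applies to both distributions with $R\beta=o(1)$. After this correction both are rational and $2D$-wise uniform, and the left side of (15) is at most $-\kappa m$.

By repeating outcomes, represent the two distributions as uniform distributions on finite sets of rows and columns. Let $\phi$ return the vector $\mathbf v$ of a row, and let $\psi$ return the vector $\mathbf s$ of a column. For a column with point $(\mathbf x,\mathbf z)$, use the polynomial $f(\mathbf v)=H_{\mathbf v}(\mathbf x,\mathbf z)/(C_1m)$. Its values on $\mathcal V$ lie in $[0,1]$.

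Choose a constant $\rho\in(0,1)$ with $1-\rho^2\le\kappa/(2C_1)$. Applying $\mathcal N_{\rho^2}$ changes each value of $f$ by at most $1-\rho^2$. The hypothesis of Theorem 2 thus holds with $\delta=\kappa/(2C_1)$, and we obtain $(r+1)^2\ge ce^{cD}$. $\square$

We can now classify the pairs of bases.

**Theorem 3** *Fix integers $p,q\ge2$, and let $S$ be given by (1).*

*(i) If $p,q$ are dependent, then $\operatorname{conv}(S)$ has a linear formulation of size $O(n)$.*

*(ii) If $p,q$ are independent, then there are $c,\varepsilon>0$ such that, for all sufficiently large $N$, every linear or semidefinite formulation of $\operatorname{conv}(S)$ has size at least $2^{n^{c/\log\log n}}$. The same holds for every convex set that contains $S$ and lies within $\ell_1$-distance $\varepsilon n$ of $\operatorname{conv}(S)$.*

*Proof* (i) Let $B$ be a common power of $p$ and $q$. Each base-$B$ digit of $y$ determines one group of digits in $\mathbf x$ and one in $\mathbf z$. Construct a layered network that reads the base-$B$ digits from the most significant one. Each layer has two nodes, which record whether the digits read so far equal those of $N$ or are lexicographically smaller. Each node has one outgoing arc per permissible digit. The source-to-sink paths correspond to the integers $0\le y\le N$, and $(\mathbf x,\mathbf z)$ is a linear function of the incidence vector of the path. The unit flow polytope of this network is integral and has $O(n)$ inequalities, and its image is $\operatorname{conv}(S)$.

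(ii) Take $\alpha=1$, and take $\gamma$ from Lemma 6. Hypothesis (H) holds, so Theorem 1 supplies a pair $(Z,O)$ with $|Z|\le\gamma m$ and distance $\Delta=m^{c/\log\log m}$. Apply Lemma 6. Since $m=\Theta(n)$, and $\Delta$ exceeds every fixed power of $\log m$, the bound (2) follows after decreasing $c$. $\square$

*Remark 1* The same dichotomy for exact formulations holds if each digit is modeled by binary indicator variables. Those variables project linearly onto the digits, which preserves the lower bound. They are also linear functions of the flow in part (i).

## 4 Conclusions and Extensions to Knapsack Polytopes

The linear-size hull of a single base expansion survives the addition of a second base only when the two bases are dependent. We close by showing that super-decreasing knapsack polytopes are similarly fragile.

Take $N=p^n-1$ in (3), and replace each $x_i$ by $p-1-x_i$. The set $K$ becomes the integer knapsack set

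$$K_n(\alpha)\equiv\left\{(\mathbf x,\mathbf z)\in\mathbb Z^{n+n'}_{\ge0}:x_i\le p-1,\ z_j\le q-1,\ \sum_{i=0}^{n-1}\alpha p^ix_i+\sum_{j=0}^{n'-1}q^jz_j\le\alpha(p^n-1)\right\}.\tag{16}$$

Each of the two families of weights, listed from the largest, is super-decreasing relative to its upper bounds. The results of [1, 8] therefore apply to either family alone.

**Theorem 4** *Fix integers $p,q\ge2$ and a real $\alpha>0$.*

*(i) If $p,q$ are dependent and $\alpha$ is rational, then $\operatorname{conv}(K_n(\alpha))$ has a linear formulation of size $O(n)$.*

*(ii) Under (H), every linear or semidefinite formulation has size at least $2^{n^{c/\log\log n}}$ for large $n$. In particular, for algebraic $\alpha$, polynomial size is possible only in case (i).*

*(iii) For Lebesgue-almost every $\alpha>0$, the least size of a linear formulation and the least size of a semidefinite formulation are both $2^{\Theta(n)}$.*

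*Proof* We work with the affinely equivalent set $K$.

(i) Write $\alpha=a/b$ with positive integers $a,b$, and let $B$ be a common power of $p$ and $q$. Let $X_k$ and $Y_k$ be the base-$B$ digits of $[\mathbf x]_p$ and $[\mathbf z]_q$. The constraint is $\sum_kB^k(aX_k-bY_k)\ge0$. Starting from $\omega_0=0$, define the carries $\omega_{k+1}=\lfloor(\omega_k+aX_k-bY_k)/B\rfloor$. They are bounded by a constant, and the constraint holds if and only if the last carry is nonnegative. Use the carries as the nodes of a layered network and the permissible digit pairs as its arcs. Its flow polytope gives the formulation, as in Theorem 3(i).

(ii) Apply Theorem 1 and Lemma 6 with $Q=\operatorname{conv}(K)$.

(iii) The set $K$ has $2^{O(n)}$ points, which gives the upper bound. For the lower bound, fix $j_0$ in (4), and let $\alpha'$ vary in $(1/q,1]$. Take $Z=\emptyset$ and $O=[\lfloor m/2\rfloor]$.

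Consider a string with $\mathbf h$ nonzero and supported in $O$. Its value is an affine function of $\alpha'$ with slope $\sum_kh_kq^{-\lceil k\log_qP\rceil}$. The first nonzero term dominates, so the slope has absolute value at least $P^{-m/2}/(2q)$. Hence (5) with $k=m$ holds only on a set of $\alpha'$ of measure at most $8qP^{-m/2}$.

For a small constant $\eta>0$, there are at most $(3eP/\eta)^{\eta m}\le P^{m/4}$ strings of weight at most $\eta m$. By the Borel–Cantelli lemma, for almost every $\alpha'$ the pair $(Z,O)$ has distance $\eta m$ for all large $m$. Lemma 6 now gives size $2^{\Omega(n)}$. There are only countably many choices of $j_0$, which completes the proof. $\square$

*Example 3* Let $p=q=2$, $\alpha=\sqrt2$, and $n\ge2$. Then (16) is the binary knapsack set

$$\left\{\mathbf y\in\{0,1\}^{2n+1}:\sum_{k=0}^{2n}(\sqrt2)^ky_k\le\sqrt2\,(2^n-1)\right\}.$$

Geometric weights with ratio at least $2$ are super-decreasing, and give hulls with $O(n)$ facets. With ratio $\sqrt2$, Theorem 4(ii) shows that no linear or semidefinite formulation of quasi-polynomial size exists.

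Two questions remain. Theorem 4 does not classify every Liouville number $\alpha$ when the bases are dependent. More importantly, we have not determined the true order of growth in Theorem 3(ii), which lies between (2) and $2^{O(n)}$. By Lemma 6, an exponential lower bound would follow if Theorem 1 held with a weight bound proportional to $m$.

## References

1. Adams, W., Belotti, P., and Shen, R., "Convex Hull Characterizations of Lexicographic Orderings," *Journal of Global Optimization*, Vol. 66, pp 311-329, 2016.
2. Alon, N., Goldreich, O., and Mansour, Y., "Almost $k$-wise Independence versus $k$-wise Independence," *Information Processing Letters*, Vol. 88, pp 107-110, 2003.
3. Avis, D. and Tiwary, H.R., "On the Extension Complexity of Combinatorial Polytopes," *Mathematical Programming*, Vol. 153, pp 95-115, 2015.
4. Braun, G., Pokutta, S., and Zink, D., "Affine Reductions for LPs and SDPs," *Mathematical Programming*, Vol. 173, pp 281-312, 2019.
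5. Cassels, J.W.S., "On a Problem of Steinhaus about Normal Numbers," *Colloquium Mathematicum*, Vol. 7, pp 95-101, 1959.
6. Cobham, A., "On the Base-Dependence of Sets of Numbers Recognizable by Finite Automata," *Mathematical Systems Theory*, Vol. 3, pp 186-192, 1969.
7. Gouveia, J., Parrilo, P.A., and Thomas, R.R., "Lifts of Convex Sets and Cone Factorizations," *Mathematics of Operations Research*, Vol. 38, pp 248-264, 2013.
8. Gupte, A., "Convex Hulls of Superincreasing Knapsacks and Lexicographic Orderings," *Discrete Applied Mathematics*, Vol. 201, pp 150-163, 2016.
9. Laurent, M. and Sassano, A., "A Characterization of Knapsacks with the Max-Flow-Min-Cut Property," *Operations Research Letters*, Vol. 11, pp 105-110, 1992.
10. Moore, C. and Schulman, L.J., "Tree Codes and a Conjecture on Exponential Sums," arXiv:1308.6007, 2013.
11. Muldoon, F.M., Adams, W.P., and Sherali, H.D., "Ideal Representations of Lexicographic Orderings and Base-2 Expansions of Integer Variables," *Operations Research Letters*, Vol. 41, pp 32-39, 2013.
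12. Pelleriti, N. and Pokutta, S., "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence," arXiv:2612.35578, 2026.
13. Pokutta, S. and Van Vyve, M., "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Research Letters*, Vol. 41, pp 347-350, 2013.
14. Stewart, C.L., "On the Representation of an Integer in Two Different Bases," *Journal für die reine und angewandte Mathematik*, Vol. 319, pp 63-72, 1980.
15. Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, Vol. 43, pp 441-466, 1991.
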